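\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\I{\mathbf{1}}
\def\F{\mathbb{F}}
\def\tr{\textup{t}}
\def\co{\textup{c}}
\def\Ra{R_{\textup{avg}}}
\def\Rs{R_{\textup{sharp}}}

\begin{document}

\title{\bf\Large Which randomized designs permit sharp inference for the proportion of units that benefit?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The marginal distributions of the potential outcomes give a sharp lower bound on the proportion of units whose treatment effect exceeds a fixed threshold. Randomization-based confidence bounds were recently shown to attain it under complete randomization. We determine all known designs for which this is possible, provided that every unit is assigned to treatment or control. Finite-sample valid and uniformly asymptotically sharp bounds exist at every confidence level if and only if the average effect on a binary outcome can be estimated uniformly consistently. If the minimax root mean squared error for that average is $R$, an explicit estimator is within root mean squared distance $6R\log_2(4/R)$ of the interval between the sharp bound and the true proportion. This holds for arbitrary real outcomes and any population size, and the logarithm cannot be improved for this criterion. The upper bound extends to all bounded monotone functions of the two potential outcomes. The estimator treats the two arms separately, and it succeeds even for designs under which a marginal distribution function cannot be estimated. The equivalence fails when some units may be left out of the experiment. There are then designs with arbitrarily small $R$ under which no test reliably separates the absence of any effect from a sharp bound of one fifth.
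\end{abstract}

\section{Introduction}

\subsection{The proportion of units that benefit}

An average treatment effect does not say how many units a treatment helps. That number matters whenever gains cannot be redistributed \citep{Heckman97}. It is not identified, because no unit reveals both potential outcomes. The two marginal distributions do bound it from below, and the best such bound is known \citep{Makarov82, FanPark10}. A confidence bound is called asymptotically sharp if it eventually does as well as this bound. This paper asks which experiments admit such confidence bounds.

\subsection{Superpopulation inference for the sharp bound}

The sharp bound is the largest gap between one marginal distribution function and a shift of the other. Under independent sampling, both functions can be estimated uniformly and substituted into this formula. \citet{FanPark10} developed the large-sample theory, and \citet{Fava24} gave finite-sample bounds that also use covariates. These methods rest on uniform convergence of empirical distribution functions.

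\subsection{Finite population inference for individual effects}

In the finite population approach the outcomes are fixed and only the assignment is random. \citet{Caughey23} obtained finite-sample tests for quantiles of individual effects under complete randomization, and \citet{SuLi24} treated stratified and matched studies. \citet{ChenLi24} observed that these tests concern the treated units alone. They gained power by running a second test for the controls and pooling the conclusions, in the spirit of \citet{Rigdon15}. They also considered sampling-based experiments, and they closed by asking whether the resulting bounds converge to the sharp bounds. \citet{Kim26} combined several rank statistics. \citet{DuLi26} then proved sharpness for completely randomized experiments under regularity conditions. They use a Kolmogorov--Smirnov statistic, and show that their bounds can also be obtained from uniform bands for the marginal distributions.

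These results rely on exchangeability of the assignment, overall or within strata. For averages there is a theory that covers general designs \citep{CVV20, BrownCohen21, Harshaw22}. We know of no corresponding theory for the proportion of units that benefit.

\subsection{Our contributions}

We first consider an arbitrary known design that assigns every unit to one of two arms. We show that sharp inference at a fixed effect threshold is possible exactly when the average effect on a binary outcome is estimable. The two minimax errors differ by at most a constant times the logarithm of the reciprocal error (Theorems \ref{thm:main} and \ref{thm:equiv}). We assume no positivity, exchangeability or weak dependence, and nothing about the outcomes. The same upper bound holds, up to a constant, for every bounded monotone function of the two potential outcomes (Theorem \ref{thm:general}).

Second, the logarithm is necessary under quadratic loss, even when clusters receive fair and pairwise independent assignments. At a fixed confidence level we prove that its square root is necessary (Theorem \ref{thm:log}).

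Third, the equivalence is false for general sampling-based experiments (Theorem \ref{thm:sampling}). The counterexample also shows that our positive result cannot be obtained from uniform bands for the marginal distributions, and that it cannot hold for all thresholds simultaneously (Corollary \ref{cor:cdf}). Our proof instead uses the separation of treated and control units from \citet{ChenLi24}, together with a new maximal inequality for data-dependent thresholds.

Section \ref{sec:frame} sets up notation. Section \ref{sec:any} treats experiments that enroll every unit, and Section \ref{sec:samp} treats sampling-based experiments. Section \ref{sec:ill} gives examples and Section \ref{sec:end} lists what remains open. All proofs are in the supplementary material.

\section{Framework and Notation}\label{sec:frame}

\subsection{Potential outcomes and designs}

A population consists of fixed real potential outcomes $Y_i(1),Y_i(0)$ for $1\le i\le n$. The individual effects are $\tau_i=Y_i(1)-Y_i(0)$, and $F_z$ is the distribution function of the $n$ values $Y_i(z)$. A design is a known distribution for the assignment $Z\in\{0,1\}^n$ that does not depend on the population. We observe $Z$ and $Y_i=Y_i(Z_i)$. For a random variable $X$ we write $\|X\|=(\E X^2)^{1/2}$.

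\subsection{Sharp bounds for all, treated and control units}

Fix $c\in\mathbb{R}$ and let $p(c)=n^{-1}\sum_i\I(\tau_i>c)$. For a set $G$ of units define
\[
B_G(c)=\frac1n\min_\pi\sum_{i\in G}\I\{Y_{\pi(i)}(1)-Y_i(0)>c\},
\]
where $\pi$ ranges over permutations of $G$. Write $B(c)$, $B_\tr(c)$ and $B_\co(c)$ when $G$ consists of all, treated and control units. Then $B(c)$ is the sharp lower bound on $p(c)$ given $F_0$ and $F_1$. It equals the Makarov bound $\sup_t\{F_0(t-c)-F_1(t)\}$. Restricting the permutations can only raise the minimum, so for every assignment
\begin{equation}\label{eq:sandwich}
B(c)\le B_\tr(c)+B_\co(c)\le p(c).
\end{equation}

A statistic $L$ is a valid $1-\alpha$ bound if $\Pr\{L\le p(c)\}\ge1-\alpha$ for every population. Along a sequence of designs, $L$ is \emph{uniformly asymptotically sharp} if $\sup\Pr\{L<B(c)-\delta\}\to0$ for every $\delta>0$, where the supremum is over populations.

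\subsection{Two minimax errors}

A number in $[B(c),p(c)]$ is a correct lower bound that is at least as good as the sharp one. We compare the following two quantities, which depend only on the design:
\[
\Rs=\inf_L\sup_{\text{real outcomes}}\big\|\operatorname{dist}\big(L,[B(c),p(c)]\big)\big\|,
\qquad
\Ra=\inf_{\hat\tau}\sup_{\text{binary outcomes}}\Big\|\hat\tau-\frac1n\sum_i\tau_i\Big\|.
\]
The infima are over all estimators. Shifting the treated outcomes shows that $\Rs$ does not depend on $c$.

\section{Experiments with arbitrary assignment mechanisms}\label{sec:any}

\subsection{Weighting and its limitation}

Weights for arm $z$ are a vector $w_z=w_z(Z)\in\mathbb{R}^n$ with $w_{zi}=0$ unless $Z_i=z$. They may be negative. Put $r_{zi}=w_{zi}-1/n$. We say that the weights have \emph{accuracy} $\varepsilon_z\in(0,1]$ if
\begin{equation}\label{eq:acc}
\|r_z^\top x\|\le\varepsilon_z\quad\text{for every fixed }x\in[-1,1]^n.
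\end{equation}
Applying the weights to $Y_i(z)-1/2$ gives $\Ra\le(\varepsilon_0+\varepsilon_1)/2$. Conversely, every design has weights of accuracy $\min\{1,\sqrt{2\pi}\Ra\}$ (Lemma \ref{lem:linear}).

Condition \eqref{eq:acc} controls the estimate of $F_z(t)$ at each fixed $t$. The sharp bound requires a maximum over $t$, and the Rademacher--Menshov inequality bounds the maximal error only by a multiple of $\varepsilon_z\log n$. Corollary \ref{cor:cdf} below shows that no estimator of $F_z$ removes the dependence on $n$.

\subsection{Estimating the sharp bound within each arm}

Let $t_1\le\dots\le t_m$ be the observed outcomes of the $m$ treated units, with ties ordered by unit index. Then
\begin{equation}\label{eq:makarov}
B_\tr(c)=\max_{1\le k\le m}\Big\{H(t_k)-\frac{k-1}n\Big\},
\qquad H(t)=\frac1n\sum_{i:Z_i=1}\I\{Y_i(0)+c<t\}.
\end{equation}
Throughout, a maximum over an empty set is zero. We estimate $H$ from the controls by $\hat H(t)=\sum_{i:Z_i=0}r_{0i}\I(Y_i+c<t)$. Set $d=\lceil n\varepsilon_0\rceil$. We maximize over every $d$th treated outcome and average over the $d$ starting points:
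\begin{equation}\label{eq:est}
\hat B_\tr=\frac1d\sum_{u=1}^d\ \max_{k\le m,\ k\equiv u\ (\mathrm{mod}\ d)}\Big\{\hat H(t_k)-\frac{k-1}n\Big\}_+ .
\end{equation}
Define $\hat B_\co$ in the same way from $w_1$ and $\varepsilon_1$, after exchanging the arms and negating the outcomes.

\begin{theorem}\label{thm:main}
Suppose that every unit is treated or a control, and that the weights have accuracies $\varepsilon_0$ and $\varepsilon_1$. Put $\Delta_z=\varepsilon_z\log_2(8/\varepsilon_z)$ and $\Delta=\Delta_0+\Delta_1$. The following hold for every population and every fixed $c$.
\begin{itemize}
\item[(a)] $\|\hat B_\tr-B_\tr(c)\|\le\Delta_0$ and $\|\hat B_\co-B_\co(c)\|\le\Delta_1$.
\item[(b)] For $\alpha,\beta\in(0,1)$, the statistic $L_\alpha=\hat B_\tr+\hat B_\co-\Delta/\sqrt\alpha$ is a valid $1-\alpha$ bound, and
\[
\Pr\big\{L_\alpha\ge B(c)-\Delta(\alpha^{-1/2}+\beta^{-1/2})\big\}\ge1-\beta.
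\]
\end{itemize}
\end{theorem}

The population size drops out for the following reason. Within the treated group, the only thresholds that matter are observed values of $Y_i(1)$. They are selected by $Z$, but from a fixed list of $n$ numbers. Few members of a fixed list can have a large estimation error, and each enters only one of the $d$ maxima in \eqref{eq:est}. The statistic estimates the middle term of \eqref{eq:sandwich}, so $B(c)$ itself never has to be estimated.

The hypothesis that the $k$th smallest effect is at most $c$ is equivalent to $p(c)\le1-k/n$. Rejecting it when $L_\alpha>1-k/n$ is therefore a level-$\alpha$ test of the quantile hypotheses of \citet{Caughey23} and \citet{ChenLi24}. Part (b) bounds its power.

\subsection{The designs that permit sharp inference}

\begin{theorem}\label{thm:equiv}
For every $n$ and every design on $\{0,1\}^n$,
\[
\tfrac12\Ra\le\Rs\le6\Ra\log_2(4/\Ra).
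\]
For any sequence of such designs and any fixed $c$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Ra\to0$.
\item[(ii)] For every $\alpha\in(0,1)$, there are valid $1-\alpha$ bounds for $p(c)$ that are uniformly asymptotically sharp.
\end{itemize}
Under (i), one may take $L_\alpha$ from Theorem \ref{thm:main} with the weights of Lemma \ref{lem:linear}.
\end{theorem}

Thus a design that can estimate a risk difference needs no further property to support sharp inference on the proportion that benefit, for an outcome of any type. Moreover, pooling the two arms achieves (ii) whenever any method does.

\subsection{Other monotone summaries of individual effects}

Let $\phi:\mathbb{R}^2\to[0,1]$ be nondecreasing in its first argument and nonincreasing in its second. Define
\[
p^\phi=\frac1n\sum_i\phi\{Y_i(1),Y_i(0)\},\qquad
B^\phi_G=\frac1n\min_\pi\sum_{i\in G}\phi\{Y_{\pi(i)}(1),Y_i(0)\}.
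\]
As in \eqref{eq:sandwich}, $B^\phi\le B_\tr^\phi+B_\co^\phi\le p^\phi$. After rescaling, the examples include any bounded increasing utility of the individual gain. They also include the proportion helped minus the proportion harmed \citep{Lu20}.

\begin{theorem}\label{thm:general}
Under the conditions of Theorem \ref{thm:main}, for each fixed $\phi$ as above there are estimators of $B^\phi_\tr$ and $B^\phi_\co$ for which (a) and (b) hold for $p^\phi$ and $B^\phi$, with $\Delta_z=4\varepsilon_z\log_2(4/\varepsilon_z)$.
\end{theorem}

\subsection{Necessity of the logarithm}

Call a design \emph{pairwise fair} if the units form clusters, each cluster is treated as a whole with probability $1/2$, and the assignments of any two clusters are independent.

\begin{theorem}\label{thm:log}
\begin{itemize}
\item[(a)] There is a sequence of pairwise fair designs with $\Ra\to0$ and $\Rs\ge\Ra\log_2(4/\Ra)/2000$.
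\item[(b)] There is a sequence of pairwise fair designs with $\Ra\to0$ and the following property. Every level-$\alpha$ test of the hypothesis that all effects are zero has power at most $\alpha+o(1)$ at some population with $B(0)\ge\Ra\{\log_2(4/\Ra)\}^{1/2}/6$.
\end{itemize}
\end{theorem}

By (a), the upper bound in Theorem \ref{thm:equiv} is optimal up to a numerical constant. By (b), an unbounded loss relative to the average effect is unavoidable even for a test at a single level.

\section{Sampling-based experiments}\label{sec:samp}

We now allow $Z\in\{0,1,*\}^n$, where $*$ marks a unit that is not enrolled and reveals no outcome. The targets still refer to all $n$ units. If the weights are nonnegative, the usual argument based on monotone distribution functions applies.

\begin{proposition}\label{prop:pos}
If nonnegative weights have accuracy $\varepsilon_z$, then $\hat F_z(t)=\sum_{i:Z_i=z}w_{zi}\I(Y_i\le t)$ satisfies $\|\sup_t|\hat F_z(t)-F_z(t)|\|\le\varepsilon_z\log_2(16/\varepsilon_z)$.
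\end{proposition}

With such weights in both arms, substitution in the Makarov bound and Markov's inequality give bounds that hold for all $c$ simultaneously. This covers simple random sampling followed by complete randomization.

For general weights, the argument of Theorem \ref{thm:main} has no observed outcomes to use as thresholds for the units left out. The next theorem shows that no other argument can replace it.

\begin{theorem}\label{thm:sampling}
For every $\delta\in(0,1)$ there is a design on $\{0,1,*\}^n$, for some $n$, with weights of accuracy $\delta$ in both arms and the following property. For every test there are a population with all effects zero, and a population with no negative effect and $B(0)=1/5$, such that
\[
\Pr(\text{reject}\mid\text{first population})+\Pr(\text{accept}\mid\text{second population})\ge1/6.
\]
In particular, although $\Ra\le\delta$, every valid $1-\alpha$ bound for $p(0)$ is nonpositive with probability at least $1/6-\alpha$ at some population with $B(0)=1/5$.
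\end{theorem}

\begin{corollary}\label{cor:cdf}
For every $\delta\in(0,1)$ there are a design on $\{0,1\}^n$ with $\Ra\le\delta$ and an arm $z$ with the following property. Every estimator $\hat F$ has $\Pr(\sup_t|\hat F(t)-F_z(t)|\ge1/20)\ge1/24$ at some population with $Y_i(1-z)=0$ for all $i$.
\end{corollary}

\begin{remark}
Theorem \ref{thm:equiv} applies to the designs in Corollary \ref{cor:cdf}. Sharp inference for $p(c)$ can therefore be possible when uniform estimation of the marginal distributions is not. The corollary also explains why $c$ is fixed in Section \ref{sec:any}. When one potential outcome is zero, $B(c)=p(c)$ for all $c$, and estimating this function uniformly amounts to estimating $F_z$.
\end{remark}

\section{Illustration}\label{sec:ill}

Condition \eqref{eq:acc} is a variance calculation. In each example below, assume that the stated value is at most one.

For a design with $\pi_{zi}=\Pr(Z_i=z)>0$, the Horvitz--Thompson weights allow $\varepsilon_z^2=\lambda_z/n$. Here $\lambda_z$ is the largest eigenvalue of the covariance matrix of the variables $\I(Z_i=z)/\pi_{zi}$. For a pairwise fair design with cluster sizes $n_g$, they allow $\varepsilon_z^2=\sum_g(n_g/n)^2$.

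Suppose next that a completely randomized assignment with arm sizes $n_0,n_1$ is redrawn until it meets an arbitrary criterion with acceptance probability $q$. Conditioning multiplies a second moment by at most $1/q$. Equal weights therefore allow $\varepsilon_z^2=n_{1-z}/\{qn_z(n-1)\}$.

The proofs of Theorems \ref{thm:main} and \ref{thm:general} use only \eqref{eq:acc} at the population in question, so they also apply to response-adaptive experiments. If the known conditional treatment probabilities lie in $[\kappa,1-\kappa]$, inverse probability weights give martingale errors and allow $\varepsilon_z^2=(1-\kappa)/(\kappa n)$.

All of these weights are nonnegative, so Proposition \ref{prop:pos} applies as well. Our constants come from second moments and are large. For complete or stratified randomization, the methods cited in Section 1.3 should be preferred in practice.

\section{Conclusion and discussion}\label{sec:end}

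When every unit is enrolled and the threshold is fixed, the designs that permit uniformly sharp inference on the proportion that benefit are those that permit uniformly consistent estimation of a binary average effect. Neither condition can be dropped.

Two questions remain. At a fixed confidence level, our results place the worst-case loss between $\{\log(1/\Ra)\}^{1/2}$ and $\log(1/\Ra)$, and we have not closed this gap. Also, our benchmark uses only the two marginal distributions. Covariates and strata can raise it, and we have not characterized the designs that attain those higher bounds.

\newpage
\begin{center}{\bf\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Two lemmas}

For a set $A$ of units write $r(A)=\sum_{i\in A}r_i$. The first part of the next lemma is the Rademacher--Menshov inequality. The second part handles data-dependent thresholds.

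\begin{lemma}\label{lem:max}
Let $r$ be a random vector with $\|r^\top x\|\le\varepsilon$ for all $x\in[-1,1]^n$. Let $A_1\subseteq\dots\subseteq A_J$ be fixed sets. Then
\begin{equation}\label{eq:rm}
\Big\|\max_{j\le J}|r(A_j)|\Big\|\le\varepsilon(1+\log_2J).
\end{equation}
If $d\le J$ and $I_1,\dots,I_d$ are disjoint random subsets of $\{1,\dots,J\}$, with arbitrary dependence on $r$, then
\begin{equation}\label{eq:thin}
\Big\|\frac1d\sum_{u=1}^d\max_{j\in I_u}|r(A_j)|\Big\|\le\varepsilon\{2+\log_2(J/d)\}.
\end{equation}
\end{lemma}

\begin{proof}
For fixed disjoint sets $C_b$, apply the hypothesis to $x=\sum_b\pm\I_{C_b}$ and average over the signs. This gives
\begin{equation}\label{eq:disj}
\sum_b\E\, r(C_b)^2\le\varepsilon^2.
\end{equation}
Put $A_0=\emptyset$ and $h=1+\lfloor\log_2J\rfloor$. By binary expansion of $j$, each $A_j$ is a disjoint union of sets $A_{(b+1)2^l}\setminus A_{b2^l}$, with at most one set for each level $0\le l<h$. Hence $\max_jr(A_j)^2$ is at most $h$ times the sum of $r(\cdot)^2$ over all such sets. Each level contributes at most $\varepsilon^2$ in expectation by \eqref{eq:disj}. This proves \eqref{eq:rm}.

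Now write $j=bd+v$ with $0\le v<d$, and put $\rho_j=r(A_j\setminus A_{bd})$. For fixed $v$ these sets are disjoint as $b$ varies, so $\sum_j\E\rho_j^2\le d\varepsilon^2$. Since the $I_u$ are disjoint, the Cauchy--Schwarz inequality gives
\[
\frac1d\sum_u\max_{j\in I_u}|r(A_j)|\le\max_{b\le J/d}|r(A_{bd})|+\Big(\frac1d\sum_j\rho_j^2\Big)^{1/2}.
\]
The first term has norm at most $\varepsilon\{1+\log_2(J/d)\}$ by \eqref{eq:rm}. The second has norm at most $\varepsilon$.
\end{proof}

The next lemma passes from arbitrary estimators to weights, a comparison raised by \citet{CVV20}. It uses their semidefinite program and the Gaussian rounding of \citet{Rietz74} and \citet{Nesterov98}. We need it only as a tool and claim no priority for it.

\begin{lemma}\label{lem:linear}
Every design has weights of accuracy $\min\{1,\sqrt{2\pi}\Ra\}$ for each arm.
\end{lemma}

\begin{proof}
Zero weights have accuracy one. Fix $z$, let $S=\{i:Z_i=z\}$, and let $\Sigma$ range over the compact convex set of $n\times n$ correlation matrices. The function $\E\,r_z^\top\Sigma r_z$ is continuous, linear in $\Sigma$ and convex in the weights. The minimax theorem gives
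\[
V:=\min_{w_z}\max_\Sigma\E\,r_z^\top\Sigma r_z=\sup_\Sigma\min_{w_z}\E\,r_z^\top\Sigma r_z .
\]
The first minimum is attained, because the choice $\Sigma=I$ makes the objective coercive. Taking $\Sigma=xx^\top$ with $x\in\{\pm1\}^n$ and using convexity in $x$, the minimizer satisfies \eqref{eq:acc} with $\sqrt V$.

Fix $\Sigma$ and let $g\sim N(0,\Sigma)$ be independent of $Z$. Bars denote averages over units. The inner minimum on the right is $\E W^2$, where $W=\bar g-\E(\bar g\mid Z,g_S)$. Given $Z$, the variable $W$ is centered, jointly Gaussian with $g$, and independent of $g_S$. Put $x_i=\operatorname{sign}(g_i)$. For any estimator $\hat x$ based on $(Z,x_S)$,
\[
\E\{(\bar x-\hat x)W\}=\E(\bar xW)=\sqrt{2/\pi}\,\E(\bar gW)=\sqrt{2/\pi}\,\E W^2 .
\]
Thus $\E(\bar x-\hat x)^2\ge(2/\pi)\E W^2$. The populations with $Y_i(z)=(1+x_i)/2$ and $Y_i(1-z)=0$ now give $4\Ra^2\ge(2/\pi)\E W^2$. Hence $V\le2\pi\Ra^2$.
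\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem \ref{thm:main}}

We first verify \eqref{eq:makarov}. Let $a_1\le\dots\le a_m$ be the values $Y_i(0)+c$ of the treated units, and let $D/n$ be the maximum in \eqref{eq:makarov}. For any $t$, every pairing has at least $\#\{j:a_j<t\}-\#\{j:t_j<t\}$ pairs with effect above $c$. Taking $t=t_k$ shows that $nB_\tr(c)\ge D$. Conversely, at most $k-1+D$ of the $a_j$ are below $t_k$, so $a_{k+D}\ge t_k$ for $k\le m-D$. Pairing these values leaves only $D$ other pairs, so $nB_\tr(c)\le D$. The same argument for all units gives the Makarov formula for $B(c)$.

Let $b_u$ be the $u$th maximum in \eqref{eq:est} with $H$ in place of $\hat H$. Clearly $b_u\le B_\tr(c)$. Let $k^*$ attain \eqref{eq:makarov}, and take $k\equiv u$ with $k^*\le k\le k^*+d-1$. If $k\le m$, monotonicity of $H$ gives $b_u\ge B_\tr(c)-(d-1)/n$. If $k>m$, then $B_\tr(c)\le(m-k^*+1)/n\le(d-1)/n$, and $b_u\ge0$. In both cases, and trivially if $m=0$, we have $|b_u-B_\tr(c)|\le\varepsilon_0$.

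For each of the $n$ units $j$, let $A_j=\{i:Y_i(0)+c<Y_j(1)\}$. These sets are fixed and totally ordered by inclusion. Since $r_{0i}=-1/n$ for treated $i$, we have $\hat H(t_k)-H(t_k)=r_0(A_j)$, where $j$ is the treated unit of rank $k$. Let $I_u$ consist of the treated units with rank congruent to $u$. Then
\[
|\hat B_\tr-B_\tr(c)|\le\varepsilon_0+\frac1d\sum_u\max_{j\in I_u}|r_0(A_j)|.
\]
Apply \eqref{eq:thin} with $J=n$ and $n/d\le1/\varepsilon_0$. The norm is at most $\varepsilon_0\{3+\log_2(1/\varepsilon_0)\}=\Delta_0$. Exchanging the arms and negating the outcomes preserves all differences $Y_j(1)-Y_i(0)$, so the same proof covers the controls. This proves (a).

By (a), $\hat B_\tr+\hat B_\co$ differs from $B_\tr(c)+B_\co(c)$ by a variable of norm at most $\Delta$. Markov's inequality and \eqref{eq:sandwich} give (b). \qed

\subsection{Proof of Theorem \ref{thm:equiv}}

Use the weights of Lemma \ref{lem:linear}. The function $x\log_2(8/x)$ increases on $(0,8/e)$, and $\sqrt{2\pi}\Ra\le\sqrt{2\pi}<8/e$. Theorem \ref{thm:main}(a) and \eqref{eq:sandwich} give
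\[
\Rs\le\Delta\le2\sqrt{2\pi}\Ra\log_2\frac{8}{\sqrt{2\pi}\Ra}\le6\Ra\log_2(4/\Ra).
\]
Under (i) we have $\Delta\to0$, and Theorem \ref{thm:main}(b) gives (ii).

For the converse statements, take a binary population and any statistic $L$. Replacing every treated outcome by $c+1$ gives data from a population with $B(c)=p(c)=1-\bar Y(0)$. Replacing instead every control outcome by $-c$ gives one with $B(c)=p(c)=\bar Y(1)$. The sum of the two resulting values of $L$, minus one, estimates the average effect. This shows that $\Ra\le2\Rs$.

If $L$ is as in (ii), truncate it to $[0,1]$. Each of the two errors then exceeds $\delta$ with probability at most $\alpha+o(1)$, uniformly over populations. Thus $\limsup\Ra\le2(\alpha+\delta^2)^{1/2}$. Since $\alpha$ and $\delta$ are arbitrary, (i) follows. \qed

\subsection{Proof of Theorem \ref{thm:general}}

It suffices to treat the treated group. Write $\varepsilon=\varepsilon_0$, $d=\lceil n\varepsilon\rceil$ and $Q=\lceil1/\varepsilon\rceil$. If $m<d$, use the estimate zero, whose error is at most $\varepsilon$. Assume from now on that $m\ge d$.

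The sets $A(t,l)=\{y:\phi(t,y)\ge l/Q\}$ are closed downward. The function
\[
\phi_Q(t,y)=\frac1Q\sum_{l=1}^Q\I\{y\in A(t,l)\}
\]
is monotone in the same way as $\phi$ and lies within $\varepsilon$ of it. For sorted lists $t,y$ of length $m$, let $C(t,y)$ be the least total $\phi_Q$-cost of a pairing.

We use the following shifting argument. If $\phi_Q(t_j,y'_{k+D})\le\phi_Q(t_j,y_k)$ for all $j$ and all $k\le m-D$, then $C(t,y')\le C(t,y)+D$. Indeed, give the optimal partner of $y_k$ to $y'_{k+D}$, and pair the remaining $D$ entries arbitrarily. Likewise, $t'_k\le t_{k+D}$ for all $k\le m-D$ implies $C(t',y)\le C(t,y)+D$.

Let $t$ list the observed treated outcomes and $y$ the unobserved $Y_i(0)$ of the treated units. Fix $u\le d$ and retain the ranks congruent to $u$ modulo $d$. Form $t^u$ by replacing $t_k$ with the value at the largest retained rank not exceeding $k$, or at rank $u$ if $k<u$. No rank moves by more than $d-1$. Shifting in both directions gives $|C(t^u,y)-C(t,y)|\le d-1$.

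For each $A=A(t_k,l)$ with $k$ retained, estimate $n^{-1}\#\{j:y_j\in A\}$ by $\sum_{i:Z_i=0}r_{0i}\I(Y_i\in A)$. Let $e_u$ be the largest absolute error. Choose a sorted list $y^u$ whose counts, divided by $n$, minimize the largest discrepancy from these estimates. A minimizer exists because there are finitely many count vectors. Since $y$ is a candidate, the counts of $y^u$ and $y$ differ by at most an integer $D\le2ne_u$. Thus $y^u_{k+D}\in A$ implies $y_k\in A$, and the same holds with the two lists exchanged. Shifting gives $|C(t^u,y^u)-C(t^u,y)|\le D$.

The estimator $(nd)^{-1}\sum_uC(t^u,y^u)$ is therefore within $2\varepsilon+2d^{-1}\sum_ue_u$ of $B_\tr^\phi$. Each error is the value of $r_0$ on one of the $nQ$ fixed sets $\{i:Y_i(0)\in A(Y_j(1),l)\}$. These sets are totally ordered by inclusion, and different $u$ use disjoint sets of indices $(j,l)$. Since $nQ/d\le2/\varepsilon^2$, inequality \eqref{eq:thin} bounds the norm of the error by
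\[
2\varepsilon+2\varepsilon\{3+2\log_2(1/\varepsilon)\}=4\varepsilon\log_2(4/\varepsilon).
\]
Part (b) follows as before. \qed

\subsection{Proof of Proposition \ref{prop:pos}}

Let $K=\lceil1/\varepsilon_z\rceil$, and let $q_b$ be the $b/K$ quantile of $F_z$ for $1\le b\le K$. Both $F_z$ and $\hat F_z$ are nondecreasing. Their maximal difference is therefore at most $1/K$ plus the largest $|r_z(A)|$ over the $2K$ sets $\{i:Y_i(z)<q_b\}$ and $\{i:Y_i(z)\le q_b\}$. Apply \eqref{eq:rm} with $2K\le4/\varepsilon_z$. \qed

\section{Proof of Theorem \ref{thm:log}}

\subsection{From Walsh series to experiments}

Take a set of distinct nontrivial characters $\chi:\F_2^M\to\{\pm1\}$. Give each a nonzero integer coefficient $a_\chi$ and a position $v_\chi\in[0,1)$. Put
\[
n=\sum_\chi|a_\chi|,\qquad \varepsilon=\frac1n\Big(\sum_\chi a_\chi^2\Big)^{1/2},\qquad
b(\theta)=\frac1n\max_t\sum_{\chi:v_\chi<t}a_\chi\chi(\theta)\ge0.
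\]
Form a cluster of $|a_\chi|$ units for each $\chi$. Draw $\zeta$ uniformly from $\F_2^M$ and treat cluster $\chi$ when $\chi(\zeta)=1$. This design is pairwise fair, and its Horvitz--Thompson weights have accuracy $\varepsilon$. Hence $\Ra\le\varepsilon$.

Define a population $\mathcal P_\theta$ as follows. In cluster $\chi$, set $(Y(0),Y(1))=(v_\chi,1)$ if $a_\chi\chi(\theta)>0$, and $(1,v_\chi)$ otherwise. The Makarov formula gives $B(0)=b(\theta)$. The observed outcome is $1$ if $a_\chi\chi(\theta+\zeta)>0$, and $v_\chi$ otherwise. Call this outcome vector $y(\theta+\zeta)$.

Let $\mathcal N_{\theta'}$ be the population with $Y(0)=Y(1)=y(\theta')$. If $\theta$ is uniform and independent of $\zeta$, so is $\theta'=\theta+\zeta$. The populations $\mathcal P_\theta$ and $\mathcal N_{\theta'}$ then produce identical data. This has two consequences. First, since $L^2+(b-L)_+^2\ge b^2/2$ for all $L$ and $b\ge0$,
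\begin{equation}\label{eq:lower}
\Rs^2\ge\tfrac14\E\,b(\theta)^2 .
\end{equation}
Second, a level-$\alpha$ test of no effect has average power at most $\alpha$ over the $\mathcal P_\theta$.

\subsection{Proof of part (b)}

We use the classical rearrangement of a tree system \citep[see][]{Olevskii75}. Put independent fair signs at the $2^K-1$ midpoints of the dyadic subintervals of $[0,1)$ with lengths $1,\dots,2^{1-K}$. Starting from $[0,1)$, move $K$ times to the right or left half, according as the sign at the midpoint is $+1$ or $-1$. For a midpoint $v$, let $f_v$ be its sign if its interval is visited, and zero otherwise.

Every character in the expansion of $f_v$ has $v$ as its deepest variable. The expansions are therefore disjoint and contain no constant term. The absolute coefficients of each $f_v$ sum to one, and $\sum_v\E f_v^2=K$. Multiply the coefficients by $2^K$ and give the characters of $f_v$ position $v$. Then $\varepsilon=\sqrt K/(2^K-1)$.

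The visited midpoints to the left of the center of the final interval are exactly those with sign $+1$. So $b(\theta)\ge\varepsilon X/\sqrt K$, where $X$ is Binomial$(K,1/2)$. With probability tending to one, $b(\theta)\ge\varepsilon\sqrt K/3$. At some such $\theta$ the power is at most $\alpha+o(1)$. Finally, $\log_2(4/\varepsilon)\le3K$, and $x\{\log_2(4/x)\}^{1/2}$ increases on $(0,1]$. This proves (b). \qed

\subsection{Proof of part (a)}

The spectrum of a function on a finite abelian group is the support of its Fourier transform. For functions $f_\nu$ with positions $v_\nu\in[0,1)$, define, under the uniform distribution,
\[
\Gamma=\E\max_t\Big|\sum_{\nu:v_\nu<t}f_\nu\Big|^2\Big/\sum_\nu\E|f_\nu|^2.
\]
We need real functions on a binary cube of dimension $O(K)$ with disjoint spectra and $\Gamma$ of order $K^2$. Step 1 is a finite field version of the directional examples of \citet{Demeter10} and \citet{Karagulyan20}. It uses odd characteristic, so Step 2 transfers it to the cube by means of an erasure code.

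\emph{Step 1: a ternary example.} Let $(a,b)$ be uniform on the square of the ring $\F_3[x]/(x^K)$. For $1\le k\le K$ and $s=\sum_{i<k}s_ix^i$ with digits $s_i\in\{0,1,2\}$, define
\[
f_{k,s}(a,b)=\begin{cases}\pm1&\text{if }b-sa\equiv\pm x^{k-1}\pmod{x^k},\\0&\text{otherwise,}\end{cases}
\qquad v_s=\sum_is_i3^{-i-1}.
\]
Then $\E f_{k,s}^2=2\cdot3^{-k}$, and these second moments sum to $2K$.

As a function of $b-sa$ modulo $x^k$, the function $f_{k,s}$ sums to zero on each coset of $\F_3x^{k-1}$. It is thus a combination of the characters $\exp\{2\pi\mathrm{i}[q(b-sa)]_{k-1}/3\}$ with $q$ invertible modulo $x^k$. Here $[\cdot]_{k-1}$ is the coefficient of $x^{k-1}$. The restriction of such a character to $a=0$ determines $k$ and $q$, and its restriction to $b=0$ then determines $s$. So the spectra are disjoint.

For $0\le j<K$, let $E_j$ be the event that $a\equiv x^j$ modulo $x^{j+1}$ and $b\equiv0$ modulo $x^j$. These events are disjoint, with probabilities $3^{-2j-1}$. On $E_j$ we have $b=s^*a$ for a unique $s^*$ of degree below $K-j$, whose digits are independent and uniform. There $f_{k,s}\ne0$ exactly when the first digit in which $s$ and $s^*$ differ has index $i=k-j-1$. Its value is then $s_i^*-s_i$ modulo $3$, read as $\pm1$. For such $s$, we have $v_s<v_{s^*}$ exactly when $s_i<s_i^*$. Each choice of $i$ and $s_i$ corresponds to $3^j$ polynomials $s$.

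A digit $s_i^*=1$ thus contributes $3^j$ to the sum over $v_s<v_{s^*}$. A digit $2$ contributes $3^j-3^j$, and a digit $0$ contributes nothing. The sum has conditional mean $3^j(K-j)/3$ on $E_j$. By Jensen's inequality,
\[
\Gamma\ge\frac1{2K}\sum_{j<K}\frac{(K-j)^2}{27}\ge\frac{K^2}{162}.
\]

\emph{Step 2: transfer to the cube.} Identify the domain with $\F_3^{2K}$ and put $N=16K$. Let $I$ contain each of $1,\dots,N$ independently with probability $1/4$. For a uniformly random linear map $G:\F_3^{2K}\to\F_3^N$, a union bound shows that $\xi\mapsto(G\xi)_I$ fails to be injective with probability at most $9^K(5/6)^N\le1/2$. Fix a $G$ for which the failure probability over $I$ is at most $1/2$. In particular, $G$ is injective.

Define $g_\nu(G\xi)=f_\nu(\xi)$, and $g_\nu=0$ off the image of $G$. The Fourier coefficient of $g_\nu$ at $\eta$ is proportional to that of $f_\nu$ at $G^\top\eta$. So the $g_\nu$ have disjoint spectra.

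Let $\chi_0,\chi_1,\chi_2$ be distinct characters of $\F_2^2$. For $y'\in(\F_2^2)^N$, let $U_{y'}$ multiply the Fourier coefficient at $\eta\in\F_3^N$ by $\prod_i\chi_{\eta_i}(y_i')$. This operator is a tensor product of unitary operators. It acts as the identity in the coordinates $I=\{i:y_i'=0\}$. Put $h_\nu(y,y')=(U_{y'}g_\nu)(y)$. Embed the set $\F_3^N$ in $\F_2^{2N}$ arbitrarily, and extend $h_\nu$ by zero in $y$.

Different $\eta$ give different characters of $y'$. Hence the $h_\nu$ have disjoint spectra on $\F_2^{4N}$. For each $y'$ we have $\sum_y|h_\nu(y,y')|^2=\sum_\xi f_\nu(\xi)^2$.

For at least half of all $y'$, the map $\xi\mapsto(G\xi)_I$ is injective. The unit vectors $U_{y'}\I_{\{G\xi\}}$ then have disjoint supports, since the one for $\xi$ is supported on $\{y:y_I=(G\xi)_I\}$. For these $y'$,
\[
\sum_y\max_t\Big|\sum_{v_\nu<t}h_\nu(y,y')\Big|^2=\sum_\xi\max_t\Big|\sum_{v_\nu<t}f_\nu(\xi)\Big|^2 .
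\]
So the $h_\nu$ have $\Gamma\ge K^2/324$. The numerator of $\Gamma$ is subadditive over real and imaginary parts, and the denominator is additive. One of these two real families therefore satisfies the same bound. Its spectra are disjoint because the characters of the cube are real.

\emph{Step 3: the design.} Multiply all functions by one further independent sign. All characters are now nontrivial, and the process of partial sums is symmetric. Give each character the position of its function. By rational approximation and scaling, we may take the coefficients to be integers with $\Gamma\ge K^2/400$.

Symmetry gives $\E\,b(\theta)^2\ge\Gamma\varepsilon^2/2$, so \eqref{eq:lower} gives $\Rs\ge K\varepsilon/57$. Since $\Rs\le1$, it follows that $\Ra\le\varepsilon\to0$. There are at most $2^{64K}$ characters, so $\varepsilon\ge2^{-32K}$ and $\log_2(4/\varepsilon)\le34K$. As $x\log_2(4/x)$ increases on $(0,1]$,
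\[
\Rs\ge\varepsilon\log_2(4/\varepsilon)/2000\ge\Ra\log_2(4/\Ra)/2000.
\]
This proves (a). \qed

\section{Proofs for sampling-based experiments}

\subsection{Proof of Theorem \ref{thm:sampling}}

The design distorts the sample inside a short random window, in a way that barely affects any fixed average but can imitate a treatment effect. Three devices are borrowed. Random scales come from selective prediction \citep{Drucker13, Qiao19}. Extrapolation in a noise parameter comes from population recovery \citep{Moitra13}. The reduction to ranks by Ramsey's theorem follows \citet{Moran85} and \citet{Alon19}.

We choose integers $H,d,K,J,N$ in this order, each large given the earlier ones. We take $J$ divisible by $5$.

\emph{Step 1: one coordinate.} Let $P$ be uniform on $\mathbb{Z}_J=\{0,\dots,J-1\}$. A state $\omega$ has four independent uniform components: $t\in\mathbb{Z}_J$, $k\in\{K+1,\dots,2K\}$, $s\in[0,2/5]$, and a type in $\{0,1\}$. For $1\le l\le5$, let $\nu_l$ be uniform on the block $t+(l-1)2^k+\{0,\dots,2^k-1\}$. The five blocks form the window. Define coefficients $a_l(z)$ by
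\[
\begin{array}{l|ccccc}
&l=1&l=2&l=3&l=4&l=5\\\hline
\text{type 1, }z=0&1/5&0&s&-1&4/5-s\\
\text{type 1, }z=1&0&1/5&s&-1&4/5-s\\
\text{type 0, either }z&0&0&0&-1&1
\end{array}
\]
Each row sums to zero. So $p_z=\{P+\sum_{l\ne4}a_l(z)\nu_l\}/2$ is a probability measure. For complex $\lambda$, put
\[
q^\omega_{z,\lambda}=(1-\lambda)\Big\{P+\sum_la_l(z)\nu_l\Big\}+\lambda\nu_4=2(1-\lambda)p_z+(2\lambda-1)\nu_4.
\]
This is a probability measure when $1/2\le\lambda\le1$.

Fix $z$ and define $T_\lambda:L^2(P)\to L^2(\omega)$ by $T_\lambda f=\int f\,dq^\omega_{z,\lambda}$. It preserves constants. It also maps mean-zero functions to mean-zero functions, since $t$ is uniform.

Consider the character $e^{\mathrm{i}\xi x}$ with $0<|\xi|\le\pi$. Its image under $T_0$ is $e^{\mathrm{i}\xi t}$ times
\[
\Big(2^{-k}\sum_{0\le v<2^k}e^{\mathrm{i}\xi v}\Big)\sum_la_l(z)e^{\mathrm{i}\xi(l-1)2^k}.
\]
With $u=2^k|\xi|$, the two factors have moduli at most $\min(1,\pi/u)$ and $\min(2,10u)$. Their product has modulus at most $10\min(u,1/u)$, and hence mean square at most $300/K$. Images of different characters are orthogonal. So $T_0$ has norm at most $\eta=(300/K)^{1/2}$ on mean-zero functions.

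Averaging against $\nu_4$ is a contraction. Thus $T_\lambda$ has norm at most $|1-\lambda|\eta+|\lambda|$ on mean-zero functions. Once $\eta\le1/7$, the operator $T_\lambda$ is a contraction for all $|\lambda|\le3/4$.

\emph{Step 2: the design and its accuracy.} The units are the points $x\in\mathbb{Z}_J^N$. Fix distinct $\lambda_1,\dots,\lambda_H\in[1/2,3/5]$. Draw independent states $\omega_1,\dots,\omega_N$. For each $z$ and $h$, draw $d$ units independently from $\bigotimes_jq^{\omega_j}_{z,\lambda_h}$ and assign them to arm $z$. There are $D=2Hd$ draws, and no other unit is enrolled. If a unit is drawn twice, enroll nobody. This has probability at most $D^22^{-K}$, because all atoms are at most $2^{-K}$.

Let $f:\mathbb{Z}_J^N\to[-1,1]$ have mean $\bar f$, and put $\Phi(\lambda)=T_\lambda^{\otimes N}f$. This is a polynomial in $\lambda$ with values in a Hilbert space, and its norm is at most one for $|\lambda|\le3/4$. Decomposing each tensor factor into constants and mean-zero functions gives $\|\Phi(0)-\bar f\|\le\eta$.

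Let $\mathcal B$ be the Blaschke product of the disc $|\lambda|\le3/4$ with zeros $\lambda_h$. It has modulus one on the boundary, and $|\mathcal B(0)|\le(4/5)^H$. Integrate $\Phi(\lambda)\mathcal B(0)/\{\lambda\mathcal B(\lambda)\}$ around the boundary. The residue theorem gives
\[
\Big\|\Phi(0)-\sum_h\gamma_h\Phi(\lambda_h)\Big\|\le(4/5)^H,\qquad
\gamma_h=-\frac{\mathcal B(0)}{\lambda_h\mathcal B'(\lambda_h)}\in\mathbb{R}.
\]
Estimate $\bar f$ by the sum over $h$ of $\gamma_h$ times the mean of $f$ in sample $(z,h)$, or by zero if nobody is enrolled. The error has norm at most
\[
(4/5)^H+\Big(\sum_h\gamma_h^2/d\Big)^{1/2}+\eta+D2^{-K/2}.
\]
Choosing $H$, then $d$, then $K$ makes this at most $\delta$, for all large $J$ and all $N$. The weights use auxiliary randomness. Replacing them by their conditional expectations given $Z$ does not increase the error.

\emph{Step 3: two families of populations.} Let $g$ be a strictly increasing function on the nonnegative integers, and let $j$ be uniform on $\{1,\dots,N\}$. In the first family, $Y_x(0)=Y_x(1)=g(x_j)$. In the second, draw $a$ uniformly from $\{0,\dots,2J/5-1\}$ and set
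\[
Y_x(0)=g\{x_j+(J/5)\I(x_j\ge a+J/5)\},\qquad Y_x(1)=g\{x_j+(J/5)\I(x_j\ge a)\}.
\]
The effect is positive when $x_j\in E=[a,a+J/5)$ and zero otherwise. The threshold $g(a+J/5-1)$ shows that $B(0)=1/5$.

\emph{Step 4: reduction to ranks.} Arrange the draws in a $D\times N$ array $X$. Its columns are independent and identically distributed on a set of size $J^D$. Any test has a rejection probability of the form $\psi(X,y)$, where $y$ lists the $D$ outcomes. Given $g$ and $a$, the vector $y$ is a function of column $j$.

Given $X$, column $j$ follows the empirical distribution of the columns. Its expected total variation distance from the true column distribution is at most $(J^D/N)^{1/2}$. Up to this error, the average rejection probability in either family is $\E\bar\psi(y)$. Here $\bar\psi(y)=\E\psi(X,y)$ for fixed $y$, and $y$ is generated from a single column.

Color each $D$-element set of integers by the values of $\bar\psi$ on its $D!$ orderings, rounded to multiples of $1/N$. There are finitely many colors. By the infinite Ramsey theorem, some infinite set of positive integers has all its $D$-element subsets of one color. Let $g$ enumerate this set. Ties in $y$ have probability at most $D^22^{-K}$. Outside that event, $\bar\psi(y)$ is within $1/N$ of a function of the ranking of $y$, and this function is the same in both families. None of these error bounds depends on the test.

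\emph{Step 5: the rankings overlap.} For $u,v\in[0,2/5]$, define a law $\Pi_{u,v}$ on rankings using six consecutive segments. A draw with label $(z,h)$ falls in segment 5 with probability $2\lambda_h-1$. Otherwise it falls in segments $1,2,3,4,6$ with probabilities
\[
\tfrac12\big(u,\ \ \tfrac15\I(z=0),\ \ \tfrac15\I(z=1),\ \ v,\ \ \tfrac95-u-v\big).
\]
The draws are independent, and those in one segment are ranked uniformly at random.

Break ties in $y$ at random, and let $J\to\infty$. The probability that the window wraps around, or that a draw from the component $P$ falls inside it, tends to zero.

In the first family, consider the event that the type is 1 and $t/J\le2/5$. Take as segments the part left of the window, blocks 1 to 4, and block 5 together with the part right of the window. The draws in any one segment have the same conditional law. So the ranking has limiting law $\Pi_{u,v}$ with $u=t/J$ and $v=s$.

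In the second family, consider the event that the type is 0 and $v=(t-a)/J-1/5$ lies in $[0,2/5]$. In increasing order of outcome, the segments are:
\begin{enumerate}
\item the draws left of $E$;
\item the control draws in $E$;
\item the treated draws in $E$;
\item the draws between $E$ and the window;
\item the draws in block 4;
\item the draws in block 5 or right of the window.
\end{enumerate}
With $u=a/J$, the last segment has $p_z$-mass $\{1+(4/5-u-v)\}/2$ in the limit. So the ranking again has limiting law $\Pi_{u,v}$.

Both events have limiting probability $1/5$, and on both $(u,v)$ is asymptotically uniform on $[0,2/5]^2$. There are finitely many rankings, and $\Pi_{u,v}$ is continuous in $(u,v)$. The two laws of the ranking therefore share a component of mass $1/5-o(1)$.

By Step 4, the two average error probabilities of any test sum to at least $1/6$ when $K$, $J$ and $N$ are large. Choose from each family a population whose error is at least the average. The last claim of the theorem follows by applying this to the test that rejects when the bound is positive. \qed

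\subsection{Proof of Corollary \ref{cor:cdf}}

Take the design of Theorem \ref{thm:sampling}, and let $S_z$ be the set of units in arm $z$. Suppose that each $F_z$ had an estimator, based on $S_z$ and its outcomes, whose uniform error is at least $1/20$ with probability below $1/24$ at every population. The test that rejects when $\sup_t\{\hat F_0(t)-\hat F_1(t)\}\ge1/10$ would then have both error probabilities below $1/12$. This contradicts Theorem \ref{thm:sampling}. So for some $z$ there is no such estimator.

Now assign every unit outside $S_z$ to arm $1-z$. The conditional expectations of the old weights given $S_z$ are weights of accuracy $\delta$ for the new design, so $\Ra\le\delta$. When all $Y_i(1-z)$ are zero, the data consist only of $S_z$ and its outcomes. The claim follows. \qed

\end{document}
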